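# On Phase Retrieval from a Subsampled Spectrogram

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a signal $x\in\mathbb C^d$ from samples of its spectrogram, taken with a single window. The $d^2$ entries of the full spectrogram are known to determine every signal, and far fewer measurements suffice when several windows are allowed. Whether a small part of one spectrogram suffices has been open. We prove that, for all windows outside an exponentially small part of the sphere, $Cd$ randomly placed samples determine every signal up to a global phase. This order is optimal. The signal is recovered by a semidefinite program, with a stability constant that does not depend on $d$, and the result extends to positive semidefinite matrices of any fixed rank. The proof starts from the truncation approach of Hamidi and Bayati (2022) to trace regression. Its main step shows that truncated spectrogram measurements remain informative, although the usual moment conditions fail.

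## 1 Introduction

Consider the recovery of an unknown signal $x\in\mathbb C^d$ from $n$ noisy intensities
$$Y_i=|a_i^*x|^2+\varepsilon_i=\operatorname{tr}(B^\star X_i)+\varepsilon_i,\qquad B^\star=xx^*,\quad X_i=a_ia_i^*, \tag{1.1}$$
where the vectors $a_i$ are drawn independently from a distribution $\Pi$. The second expression makes this a low-rank trace regression. Three choices of $\Pi$ illustrate what is known.

- **Gaussian vectors.** The PhaseLift relaxation (Candès, Strohmer and Voroninski, 2013) stably recovers all signals from $O(d)$ measurements (Candès and Li, 2014).
- **Designs.** Guarantees with $O(d\log d)$ measurements hold for 4-designs (Kueng, Rauhut and Terstiege, 2017) and Clifford orbits (Kueng, Zhu and Gross, 2016). Gilles (2025) treats general 3-designs, and Huang and Li (2026) remove the logarithm for 4-designs. These analyses use moments of $a^*x$ of order higher than four.
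- **Spectrograms.** The $a_i$ are time-frequency shifts of one window $g$, so they belong to a Gabor system. This is the measurement model of ptychography and of much audio processing, and it is the subject of this paper.

A standard estimator in all three cases solves
$$\min_{B\succeq0}\ \sum_i|Y_i-\operatorname{tr}(BX_i)|. \tag{1.2}$$

The theory for spectrograms is much weaker than for the other two cases. Bojarovska and Flinth (2016) show that all $d^2$ measurements determine every signal if the ambiguity function of $g$ has no zeros. Alaifari and Wellershoff (2021) give stability estimates for the full spectrogram. Fewer samples are known to identify sparse or generic signals (Bojarovska and Flinth, 2016; Jaganathan, Eldar and Hassibi, 2016; Bendory, Cheng and Edidin, 2023). Pfander and Salanevich (2019) use $O(d\log d)$ measurements, with additional windows designed for polarization. Salanevich (2023) constructs small multi-window systems that determine every signal, and leaves the single-window case open.

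**Contributions.** We settle the single-window problem at the optimal order.

(i) For a random window and $n\ge Cd$ random samples, (1.2) recovers all signals simultaneously, with trace-norm error at most $C\|\varepsilon\|_1/n$ (Theorem 5.1). A constant fraction of the samples may be erased adversarially. As far as we know, even injectivity on all of $\mathbb C^d$ had not been proved with $o(d^2)$ samples of one spectrogram.

(ii) There are single-window Gabor frames with $O(d)$ elements whose phase retrieval condition number is bounded by an absolute constant (Theorem 6.2).

(iii) Both results rest on a lower bound for truncated measurements (Theorem 4.1). The window contains only $d$ random variables, which is too few for a direct union bound over low-rank matrices. We show that every matrix violating the bound lies in a set of much smaller entropy.

**Organization of the paper.** Section 2 formulates the problem. Section 3 derives error bounds for a general sampling distribution from a truncation assumption, and Section 4 verifies that assumption for a random window. Sections 5 and 6 treat noisy and exact recovery. The remaining proofs are in Appendices A and B.

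## 2 Notation and Problem Formulation

The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm is $\|\cdot\|$. For Hermitian matrices, $\langle B,X\rangle=\operatorname{tr}(BX)$, and $B=B_+-B_-$ is the decomposition into positive and negative parts. We write $|B|=(B^*B)^{1/2}$ and $\operatorname{dist}(x,y)=\min_\phi\|x-e^{i\phi}y\|$. Computing the two eigenvalues of $xx^*-yy^*$ gives
$$\|xx^*-yy^*\|_*=\sqrt{(\|x\|^2+\|y\|^2)^2-4|x^*y|^2}\ \ge\ \operatorname{dist}(x,y)\sqrt{\|x\|^2+\|y\|^2}. \tag{2.1}$$

Signals are indexed by a group $G$ of order $d$ that is a product of at most three cyclic groups. This covers time series, images and volumes. Let $\Gamma=G\times\widehat G$, written additively. It has $d^2$ elements, at most 64 of which satisfy $2\mu=0$. Averages over $\Gamma$ are denoted by $\operatorname{avg}$, and $\|f\|_{L^p}=(\operatorname{avg}|f|^p)^{1/p}$. Limits as $d\to\infty$ are uniform over these groups.

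For $\lambda=(t,\chi)\in\Gamma$, the time-frequency shift is the unitary operator
$$(\pi(\lambda)x)(s)=\chi(s)x(s-t).$$
The product $\pi(\lambda)\pi(\mu)$ is a unimodular multiple of $\pi(\lambda+\mu)$, and the matrices $\pi(\mu)/\sqrt d$ form an orthonormal basis. For $\mu=(t',\chi')$,
$$\pi(\lambda)^*\pi(\mu)\pi(\lambda)=e_\mu(\lambda)\pi(\mu),\qquad e_\mu(\lambda)=\chi'(t)\overline{\chi(t')}.$$
The function $e_\mu(\lambda)$ is a character in each argument, and the $e_\mu$ form an orthonormal basis of $L^2(\Gamma)$.

To a Hermitian matrix $B$ and a window $g\in\mathbb C^d$ we attach three functions on $\Gamma$.

1. **The coefficients** of $B$ are $b(\mu)=\operatorname{tr}(B\pi(\mu)^*)/\sqrt d$. They satisfy $\sum|b(\mu)|^2=\|B\|_F^2$ and $|b(\mu)|\le\|B\|_*/\sqrt d$.
2. **The ambiguity function** is $\alpha_g(\mu)=g^*\pi(\mu)g/\sqrt d$.
3. **The spectrogram** of $B$ is $W_B^g(\lambda)=(\pi(\lambda)g)^*B\,\pi(\lambda)g$.

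Expanding $B$ gives the classical identities
$$W_B^g=\sum_\mu b(\mu)\alpha_g(\mu)e_\mu,\qquad \operatorname{avg}W_B^g=\frac{\|g\|^2}{d}\operatorname{tr}B. \tag{2.2}$$

**Problem 2.1.** Let $g\sim\mathcal{CN}(0,I_d)$. Let $\lambda_1,\dots,\lambda_n$ be uniform on $\Gamma$, independent of each other and of $g$, and put $a_i=\pi(\lambda_i)g$. Recover every positive semidefinite $B^\star$ of rank at most $r$ from $Y_i=\langle B^\star,X_i\rangle+\varepsilon_i$, where the noise is arbitrary.

The direction of $g$ is uniform on the sphere. Phase retrieval is the case $r=1$.

## 3 Estimation Method and Error Bounds

### 3.1 Spikiness and truncation

Hamidi and Bayati (2022) choose a spikiness norm $\mathfrak N$ adapted to $\Pi$. They assume that $\langle B,X\rangle$ keeps half of its second moment when truncated at a multiple of $\mathfrak N(B)$, and they apply concentration only to the truncated variable. This gives restricted strong convexity with an additive error. When $\mathfrak N(B)/\|B\|_F$ is bounded, the error can be absorbed and exact recovery follows.

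We follow this plan with the trace norm as spikiness norm. For $\|B\|_*\le1$, define the smooth truncation
$$\rho_B(a)=\frac{a^*Ba}{2+a^*|B|a},\qquad\text{so that}\qquad |\rho_B(a)|\le\min\{1,\ |a^*Ba|/2\}. \tag{3.1}$$
For $0<\nu\le1$, the constraint set is
$$\mathcal C(\nu)=\{B=B^*:\ \|B\|_*=1,\ \max(\|B\|_F,|\operatorname{tr}B|)\ge\nu\}.$$

Hamidi and Bayati verify their assumption through Orlicz norms. That route is unavailable for a Gabor system. If $\|g\|^2=d$ and $B=gg^*/d$, then $W_B^g(0)=d$. Hence $\|W_B^g\|_{L^p}\ge d^{1-2/p}$, which is unbounded for every $p>2$.

### 3.2 Estimation

Let $J\subseteq\{1,\dots,n\}$ index the observations that have not been erased. Our bounds apply to every $\widehat B$ such that
$$\widehat B\succeq0,\qquad \sum_{i\in J}|Y_i-\langle\widehat B,X_i\rangle|\le\sum_{i\in J}|\varepsilon_i|. \tag{3.2}$$
Any solution of (1.2), with the sum restricted to $J$, has this property. No tuning parameter is involved.

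### 3.3 Restricted strong convexity and the error bounds

**Definition 3.1.** The observations in $J$ satisfy $\mathrm{RSC}(\nu,\gamma)$ if
$$\frac1n\sum_{i\in J}|\langle B,X_i\rangle|\ge\gamma\qquad\text{for all }B\in\mathcal C(\nu).$$

By Cauchy–Schwarz, this implies the usual quadratic form of the condition with no additive error. The first result is deterministic. Let $t_r(B^\star)$ be the sum of the eigenvalues of $B^\star$ after the $r$ largest.

**Theorem 3.2.** Suppose that $\mathrm{RSC}(1/(6\sqrt r),\gamma)$ holds with $\gamma>0$. For every $B^\star\succeq0$ and every $\widehat B$ satisfying (3.2),
$$\|\widehat B-B^\star\|_*\le\max\Big\{4t_r(B^\star),\ \frac{2\|\varepsilon\|_1}{\gamma n}\Big\}.$$

Two assumptions on $\Pi$ make RSC hold with high probability.

**Assumption 3.3.** The norm $\|a\|$ is almost surely equal to a constant in $(0,\sqrt{2d}\,]$.

**Assumption 3.4.** For some $\tau>0$, we have $\mathbb E|\rho_B(a)|\ge\tau$ for all $B\in\mathcal C(\nu)$.

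**Theorem 3.5 (Restricted strong convexity).** Let Assumptions 3.3 and 3.4 hold, and let $n\ge256d/\tau^2$. With probability at least $1-e^{-n\tau^2/8}$, every $J$ with $|J|\ge(1-\tau/4)n$ satisfies $\mathrm{RSC}(\nu,\tau/2)$.

Both theorems are proved in Appendix B. Theorem 3.5 is a relative of the small-ball method (Mendelson, 2015). The form of (3.1) lets its proof avoid the factor $\log d$ in the matrix Bernstein inequality.

## 4 Truncation Bound for a Random Window

For $\|B\|_*\le1$, put
$$D(g,B)=\operatorname{avg}_\lambda|\rho_B(\pi(\lambda)g)|.$$
The following theorem verifies the assumptions of Section 3 in the setting of Problem 2.1.

**Theorem 4.1.** For each $\nu\in(0,1]$ there are $\tau,c,C>0$ such that, with probability at least $1-Ce^{-cd}$,
$$\|g\|^2\le2d\qquad\text{and}\qquad\inf_{B\in\mathcal C(\nu)}D(g,B)\ge\tau.$$

We first record that $D$ is Lipschitz in the window:
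$$|D(g,B)-D(g',B)|\le\sqrt{2/d}\,\|g-g'\|. \tag{4.1}$$
Indeed, the gradient of $(s^2-t^2)/(2+s^2+t^2)$ has norm at most $4\sqrt{s^2+t^2}/(2+s^2+t^2)\le\sqrt2$. Taking $s=\|B_+^{1/2}a\|$ and $t=\|B_-^{1/2}a\|$ gives
$$|\rho_B(a)-\rho_B(a')|^2\le2(a-a')^*|B|(a-a').$$
Now average over $\lambda$ and apply (2.2) to the window $g-g'$.

The proof of Theorem 4.1 uses four lemmas. Lemmas 4.2, 4.3 and 4.5 are proved in Appendix A.

**Lemma 4.2.** There is an absolute constant $C_0$ such that the following holds with probability tending to one. For every unit vector $x$ and every $1\le k\le d^2$, the $k$-th largest value of $W^g_{xx^*}$ is at most
$$C_0\big(d/k+(d^2/k)^{0.45}\big). \tag{4.2}$$

The first term permits a few spikes. The second has exponent below $1/2$ and carries no factor $\log d$. Both features are needed below.

For integers $j\ge1$, let $p_j=1-\exp(-4^{-j})$ be the probability that a standard complex normal variable has modulus at most $2^{-j}$. Then $p_j\le4^{-j}$ and $p_j-p_{j+1}\ge4^{-j}/2$. Define
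$$\Delta_j(g)=\max_\lambda\Big|\operatorname{avg}_\mu\big(\mathbf 1\{|\alpha_g(\mu)|\le2^{-j}\}-p_j\big)e_\mu(\lambda)\Big|.$$

**Lemma 4.3.** Fix $j$. As $d\to\infty$, we have $\mathbb P(|\alpha_g(\mu)|\le2^{-j})\to p_j$ uniformly over $\mu$ with $2\mu\ne0$, and $\mathbb E\Delta_j(g)\to0$.

Put $\Delta=\sum_j2^{-j}\Delta_j$, so that $\mathbb E\Delta\to0$. Call a window $g$ **regular** if
$$d/2\le\|g\|^2\le2d,\qquad \Delta(g)\le\sqrt{\mathbb E\Delta},$$
and the conclusion of Lemma 4.2 holds. A random window is regular with probability tending to one. For each fixed $j$, $\Delta_j\to0$ uniformly over regular windows.

The next lemma says that a spectrogram cannot consist of spikes alone.

**Lemma 4.4.** For every $\eta>0$ there are $\tau(\eta)>0$ and $d_0(\eta)$ with the following property. If $d\ge d_0(\eta)$, $g$ is regular, $\|B\|_*\le1$ and $D(g,B)\le\tau(\eta)$, then $\|W_B^g\|_{L^2}\le\eta$.

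*Proof.* Take any sequence with $d\to\infty$, $g$ regular, $\|B\|_*\le1$ and $D(g,B)\to0$. Write $W=W_B^g$. It suffices to show that $\|W\|_{L^2}\to0$. Throughout, $C$ is an absolute constant.

Fix a positive integer $k_0$. We claim that $W=h+h'+f$, with real functions satisfying
$$\|h\|_{L^1}\le\frac{Ck_0}{d},\quad \|h\|_{L^2}\le C,\quad \|h'\|_{L^1}\le\frac{C\log(2d)}d,\quad \|h'\|_{L^2}\le\frac C{\sqrt{k_0}},\quad \|f\|_{L^{2.2}}\le C. \tag{4.3}$$
Suppose first that $B=xx^*$ with $\|x\|=1$. Order $\Gamma$ by decreasing $W$. At the $k$-th point, assign $\min(W,C_0d/k)$ to $h$ if $k\le k_0$, and to $h'$ otherwise. Assign the remainder to $f$. Summing (4.2) gives (4.3), because $2.2\cdot0.45<1$. The general case follows from the spectral decomposition of $B$ and the triangle inequality.

Applied to $|B|$, (4.3) gives $\|W^g_{|B|}\|_{L^2}\le C$. Since $\rho_B^2\le|\rho_B|$, Cauchy–Schwarz yields
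$$\|W\|_{L^1}\le\sqrt{D(g,B)}\ \|2+W^g_{|B|}\|_{L^2}\to0.$$
Thus $\|f\|_{L^1}\to0$. Interpolation with the $L^{2.2}$ bound gives $\|f\|_{L^2}\to0$, and so
$$\|W-h\|_{L^2}^2\le C/k_0+o(1). \tag{4.4}$$

Write $h=\sum_\mu\widehat h(\mu)e_\mu$. For any function $s$ on $\Gamma$, expanding $|\widehat h|^2$ gives
$$\Big|\sum_\mu s(\mu)|\widehat h(\mu)|^2\Big|\le d^2\|h\|_{L^1}^2\max_\lambda|\operatorname{avg}_\mu s(\mu)e_\mu(\lambda)|.$$
Let $S_j=\{\mu:2^{-j-1}<|\alpha_g(\mu)|\le2^{-j}\}$ and take $s=\mathbf 1_{S_j}-(p_j-p_{j+1})$. The right side is at most $Ck_0^2(\Delta_j+\Delta_{j+1})=o(1)$. Together with (2.2) and (4.4), this shows that
$$\frac{4^{-j}}2\|h\|_{L^2}^2-o(1)\ \le\ \sum_{S_j}|\widehat h(\mu)|^2\ \le\ 2\cdot4^{-j}\sum_{S_j}|b(\mu)|^2+\frac C{k_0}+o(1).$$
Multiply by $2\cdot4^j$ and sum over $j\le j_0$. The sets $S_j$ are disjoint and $\sum|b|^2\le1$, so
$$j_0\|h\|_{L^2}^2\le4+C4^{j_0}/k_0+o(1).$$
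By (4.4), $\limsup\|W\|_{L^2}^2\le C/j_0+C4^{j_0}/k_0$. Let $k_0\to\infty$ and then $j_0\to\infty$. ∎

By (2.2), a matrix with a small spectrogram has its coefficients concentrated where $\alpha_g$ is small. The last lemma shows that there are few such matrices. Let $\mathcal T(\eta)$ be the set of Hermitian $B$ with $\|B\|_*\le1$ for which some $S\subseteq\Gamma$ satisfies
$$|S|\le\eta d^2,\qquad\sum_{\mu\notin S}|b(\mu)|^2\le\eta^2.$$
This set does not depend on the window.

**Lemma 4.5.** For all $\delta,\kappa>0$ there is $\eta\in(0,1)$ such that, for all large $d$, $\mathcal T(\eta)$ contains a $\delta$-net of itself in Frobenius norm with at most $e^{\kappa d}$ elements.

*Proof of Theorem 4.1.* We may assume that $d$ is large in terms of $\nu$, since smaller $d$ are covered by enlarging $C$. Choose constants in the following order.

1. Let $\tau_0=\tau(\nu/100)$, from Lemma 4.4.
2. Obtain $\eta$ and a net $\mathcal N\subseteq\mathcal T(\eta)$ from Lemma 4.5, with $\delta=\nu/4$ and $\kappa=\tau_0^2/32$.
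3. Choose $j$ with $2\cdot4^{-j}\le\eta$, and let $\tau_1=\tau(\min\{2^{-j}\eta,\nu/4\})$.

Take $B_0\in\mathcal N$ with $\|B_0\|_F\ge3\nu/4$, and denote its coefficients by $b_0$. Let $\mathcal G(B_0)$ be the set of regular windows $g'$ such that
$$\sum_{\mu:\,|\alpha_{g'}(\mu)|>1/8}|b_0(\mu)|^2\ge\|B_0\|_F^2/4. \tag{4.5}$$
For a random window, Lemma 4.3 bounds the expectation of the complementary sum by $(1/64+o(1))\|B_0\|_F^2+64/d$. The last term accounts for the points with $2\mu=0$. By Markov's inequality, $\mathcal G(B_0)$ has probability at least $1/2$, uniformly in $B_0$.

The Gaussian isoperimetric inequality says that $g\sim\mathcal{CN}(0,I_d)$ is at distance at least $t$ from such a set with probability at most $e^{-t^2}$. A union bound over $\mathcal N$ shows that, with probability tending to one, $g$ is regular and is at distance less than $\tau_0\sqrt d/4$ from every $\mathcal G(B_0)$. Fix such a $g$.

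Suppose that $B\in\mathcal C(\nu)$ and $D(g,B)\le\tau_1$. Lemma 4.4 and (2.2) give $|\operatorname{tr}B|\le\nu/2$, and therefore $\|B\|_F\ge\nu$. For $S=\{\mu:|\alpha_g(\mu)|\le2^{-j}\}$ we also have
$$|S|\le(p_j+\Delta_j)d^2\le\eta d^2,\qquad\sum_{\mu\notin S}|b(\mu)|^2\le4^j\|W_B^g\|_{L^2}^2\le\eta^2.$$
Hence $B\in\mathcal T(\eta)$. Choose $B_0\in\mathcal N$ with $\|B-B_0\|_F\le\nu/4$, so that $\|B_0\|_F\ge3\nu/4$. Then choose $g'\in\mathcal G(B_0)$ with $\|g-g'\|\le\tau_0\sqrt d/4$. By (2.2) and (4.5),
$$\|W_B^{g'}\|_{L^2}\ge\frac18\Big(\frac{3\nu}8-\frac\nu4\Big)=\frac\nu{64}.$$
Since $g'$ is regular, Lemma 4.4 forces $D(g',B)>\tau_0$. Now (4.1) gives $D(g,B)\ge\tau_0/2$.

We have shown that $\inf_{\mathcal C(\nu)}D(g,B)\ge\min(\tau_1,\tau_0/2)=:2\tau$ with probability at least $1/2$. By (4.1) and Gaussian isoperimetry, this infimum is at least $\tau$ with probability at least $1-e^{-\tau^2d/2}$. Finally, $\mathbb P(\|g\|^2>2d)\le e^{-cd}$. ∎

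**Remark 4.6 (Flat ambiguity functions fail).** Lemma 4.4 relies on the fluctuations of $|\alpha_g|$. Suppose instead that $|\alpha_g|$ is constant away from the origin and $d\ge2$. Then the signals $\pi(\lambda)g$ and $\pi(\lambda')g$ have the same spectrogram outside $\{\lambda,\lambda'\}$. Such a window needs at least $d^2-1$ samples, although its full spectrogram determines every matrix.

## 5 Application to Noisy Recovery

We can now solve Problem 2.1.

**Theorem 5.1.** For every $r\ge1$ there are $c,C>0$, depending only on $r$, with the following property. Let $g$ lie outside a set of probability $Ce^{-cd}$, and let $n\ge Cd$. With probability at least $1-e^{-cn}$ over $\lambda_1,\dots,\lambda_n$,
$$\|\widehat B-B^\star\|_*\le\max\Big\{4t_r(B^\star),\ \frac{C\|\varepsilon\|_1}{n}\Big\}$$
simultaneously for all $B^\star\succeq0$, all $\varepsilon\in\mathbb R^n$, all $J$ with $|J|\ge(1-c)n$, and all $\widehat B$ satisfying (3.2).

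*Proof.* Take $\nu=1/(6\sqrt r)$. For a window satisfying the conclusion of Theorem 4.1, the law of $\pi(\lambda)g$ satisfies Assumptions 3.3 and 3.4. Apply Theorem 3.5 and then Theorem 3.2. ∎

For $B^\star=xx^*\neq0$, let $\widehat x\widehat x^*$ be a best rank-one approximation of $\widehat B$. Then $\|\widehat x\widehat x^*-xx^*\|_*\le2\|\widehat B-xx^*\|_*$, and (2.1) gives
$$\operatorname{dist}(\widehat x,x)\le\frac{C\|\varepsilon\|_1}{n\|x\|}$$
with an absolute constant. This matches the guarantee of Candès and Li (2014) for independent Gaussian vectors.

**Remark 5.2 (Scope).** We have not optimized the constants, and we do not claim that the sample size is linear in $r$. The samples are scattered over the time-frequency plane. The theorem does not cover lattices, or a few time shifts observed at all frequencies.

## 6 Applications to Exact Recovery

Without noise, Theorem 5.1 gives the following.

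**Corollary 6.1.** On the event of Theorem 5.1, every $B^\star\succeq0$ of rank at most $r$ is the only positive semidefinite matrix consistent with its samples. In particular, $Cd$ samples of one spectrogram determine every $x\in\mathbb C^d$ up to a global phase.

The order is optimal, because every injective system of intensity measurements has at least $4d-O(\log d)$ elements (Heinosaari, Mazzarella and Wolf, 2013).

Stability of a frame is often measured by the bi-Lipschitz constants of its amplitude map. The tolerance to erasures lets us bound both constants.

**Theorem 6.2.** There are absolute constants $c,C>0$ such that, for all large $d$, some window $g$ and some $\Lambda\subseteq\Gamma$ with $|\Lambda|\le Cd$ satisfy
$$c\operatorname{dist}(x,y)^2\le\frac1d\sum_{\lambda\in\Lambda}\big(|x^*\pi(\lambda)g|-|y^*\pi(\lambda)g|\big)^2\le C\operatorname{dist}(x,y)^2\qquad\text{for all }x,y.$$

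*Proof.* Take $g$ and $\tau\le1$ from Theorem 4.1 with $\nu=1/2$, and let $n=\lceil256d/\tau^2\rceil$. Split $a_i^*x$ into real and imaginary parts. Symmetrization, contraction and (2.2) give
$$\mathbb E\sup_{\|x\|=1}\frac1n\sum_i|a_i^*x|\le2\big(\sqrt2+2\sqrt{2d/n}\big)\le9.$$
The expected number of pairs $i<i'$ with $\lambda_i=\lambda_{i'}$ is $O(1)$. So for large $d$ there is a sample for which this supremum is at most 18, at most $\tau n/8$ indices repeat an earlier point, and the conclusion of Theorem 3.5 holds.

The little Grothendieck theorem (see Pisier, 2012) states that for a linear map $A:\ell_2^d\to\ell_1^n$ there is a probability vector $w$ with
$$\sum_i|(Ax)_i|^2/w_i\le2\|A\|^2\|x\|^2\qquad\text{for all }x,$$
where $0/0=0$. Apply it to $Ax=(a_i^*x)_i$, which has norm at most $18n$. Delete the repeated indices and those with $w_i>8/(\tau n)$. The remaining set $J$ has at least $(1-\tau/4)n$ elements, and
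$$\sum_{i\in J}|a_i^*x|^2\le Cn\|x\|^2\qquad\text{for all }x.$$
This proves the upper bound for $\Lambda=\{\lambda_i:i\in J\}$.

A nonzero matrix $xx^*-yy^*$ has rank at most two, so it is a multiple of an element of $\mathcal C(1/2)$. By RSC and Cauchy–Schwarz,
$$\frac{\tau n}2\|xx^*-yy^*\|_*\le\Big(\sum_{i\in J}(|a_i^*x|-|a_i^*y|)^2\Big)^{1/2}\sqrt{Cn}\,(\|x\|+\|y\|).$$
The lower bound follows from (2.1). ∎

Our windows are spread over the whole group. For windows of short support the stability constant must grow with $d$ (Iwen, Merhi and Perlmutter, 2019). For the classical bell-shaped window on $\mathbb R$, it can grow exponentially with the dimension of the signal space (Alaifari and Grohs, 2021).

## Appendix A. Auxiliary Proofs

Let $A$ be Hermitian with $\|A\|_{\rm op}\le1/2$. Diagonalization and the inequality $-t-\log(1-t)\le t^2$ for $|t|\le1/2$ give
$$\mathbb E\exp(g^*Ag-\operatorname{tr}A)\le\exp\|A\|_F^2. \tag{A.1}$$

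### A.1 Proof of Lemma 4.2

Krahmer, Mendelson and Rauhut (2014) prove a restricted isometry property for random Gabor systems, using Maurey's empirical method (Pisier, 1981). Their bounds contain powers of $\log d$. To avoid these, we combine Maurey's method with a change of measure, in the spirit of Audibert and Catoni (2011) and Oliveira (2016).

For $S\subseteq\Gamma$ with $|S|=k\ge1$, let $U_S=k^{-1}\sum_{\lambda\in S}\pi(\lambda)$. We will show that, with probability tending to one,
$$\|U_Sg\|^2\le C\big(d/k+(d^2/k)^{0.45}\big)\qquad\text{for all nonempty }S. \tag{A.2}$$
This implies the lemma. Indeed, suppose that $|x^*\pi(\lambda)g|\ge t$ at $k$ points. For some $\omega\in\{\pm1,\pm i\}$, at least $k/4$ of them satisfy $\operatorname{Re}(\omega x^*\pi(\lambda)g)\ge t/\sqrt2$. These points form a set $S$ with $\|U_Sg\|^2\ge t^2/2$.

**Small sets.** Apply (A.1) to multiples of the Hermitian part of $\omega\pi(\mu)$. For $\mu\ne0$ and $0<t\le d$, this gives
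$$\mathbb P\big(\operatorname{Re}(\omega g^*\pi(\mu)g)\ge t\big)\le e^{-t^2/(4d)}.$$
So with probability tending to one, $\|g\|^2\le2d$ and $|g^*\pi(\mu)g|\le2d^{0.54}$ for all $\mu\ne0$. We work on this event. Expanding the square gives $\|U_Sg\|^2\le2d/k+2d^{0.54}$, which proves (A.2) for $k\le d^{0.8}$.

**Large sets.** Fix $k>d^{0.8}$ and put
$$L=\frac{d^2}k,\qquad\beta^2=\frac dk=\frac Ld,\qquad K=L^{0.05},\qquad m=\Big\lceil\frac{L^{0.3}}{\beta^2}\Big\rceil,\qquad\theta=\frac1{2K^2\beta^2}.$$
Since $1\le L\le d^{1.2}$, we have $m\ge d^{0.16}$ and $L^{0.3}\le m\beta^2\le2L^{0.3}$.

For $\xi\in\Gamma^m$, let $M(\xi)=m^{-1}\sum_j\pi(\xi_j)$. Let $T(\xi)$ be obtained from $M(\xi)$ by capping its singular values at $K\beta$. Let $A=A(\xi,\xi')$ be the Hermitian part of $T(\xi)^*T(\xi')$, so that $\|\theta A\|_{\rm op}\le1/2$. Define
$$\Phi(\xi,\xi')=\theta(g^*Ag-\operatorname{tr}A)-\theta^2\|A\|_F^2.$$
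By (A.1) and Markov's inequality, the average of $e^\Phi$ over $\Gamma^{2m}$ is at most $d^3$ with probability at least $1-d^{-3}$. This holds for all $k$ at once with probability at least $1-1/d$. Fix such a $g$.

Now take any $S$ of size $k$. In the rest of the proof, $\mathbb E$ averages over independent $\xi,\xi'$ uniform on $S^m$. Then $\mathbb Ee^\Phi\le d^3L^{2m}$. Writing $\overline T=\mathbb ET$, we have $\mathbb EA=\overline T^*\overline T$, and Jensen's inequality gives
$$\|\overline Tg\|^2\le\|\overline T\|_F^2+\theta\,\mathbb E\|A\|_F^2+\frac{3\log d+2m\log L}\theta. \tag{A.3}$$

Write $U=U_S$. Then $\mathbb EM=U$ and $\|U\|_{\rm op}\le\|U\|_F=\beta$. Also
$$\mathbb EMM^*=(1-1/m)UU^*+I/m.$$
The matrix $T$ is $M$ multiplied on the right by a contraction. Hence
$$\mathbb E\|A\|_F^2\le\mathbb E\|M(\xi)^*M(\xi')\|_F^2=\|\mathbb EMM^*\|_F^2\le2\beta^4+2d/m^2. \tag{A.4}$$

It remains to compare $\overline T$ with $U$. Expand $(M^*M)^8$ as an average of $m^{16}$ products of 16 unitaries, indexed by tuples in $\{1,\dots,m\}^{16}$. Suppose that exactly $s$ indices occur once in a tuple. Integrating the corresponding variables replaces their factors by $U$ or $U^*$, so the expected product has norm at most $\beta^s$. There are at most $Cm^{s+(16-s)/2}$ such tuples. Since $m^{-1/2}\le\beta$,
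$$\|\mathbb E(M^*M)^8\|_{\rm op}\le C\beta^{16}.$$
For every vector $v$, it follows that
$$\|(U-\overline T)v\|^2\le\mathbb E\,v^*(|M|-K\beta I)_+^2v\le(K\beta)^{-14}\,v^*\mathbb E|M|^{16}v\le CK^{-14}\beta^2\|v\|^2.$$
As $K^{-14}\beta^2d=L^{0.3}$, both $\|(U-\overline T)g\|^2$ and $\|U-\overline T\|_F^2$ are at most $CL^{0.3}$.

Finally, $\theta\beta^4\le\beta^2$, $\theta d/m^2\le L^{0.3}$, $\log d\le Cm$ and $m/\theta\le4L^{0.4}$. Substituting these bounds and (A.4) into (A.3) gives
$$\|Ug\|^2\le C\big(\beta^2+L^{0.4}(1+\log L)\big)\le C'(d/k+L^{0.45}).$$
This proves (A.2). ∎

### A.2 Proof of Lemma 4.3

Let $\ell\le4$, and suppose that the $2\ell$ elements $\pm\mu_1,\dots,\pm\mu_\ell$ are distinct. For fixed $z\in\mathbb C^\ell$, let $A$ be the Hermitian part of $\sum_lz_l\pi(\mu_l)$. Then
$$\operatorname{Re}\sum_lz_l\alpha_g(\mu_l)=\frac{g^*Ag}{\sqrt d},\qquad\operatorname{tr}A=0,\qquad\|A\|_F^2=\frac d2\|z\|^2,\qquad\|A\|_{\rm op}\le\|z\|_1.$$
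Expanding the logarithm of the determinant gives
$$\mathbb Ee^{ig^*Ag/\sqrt d}=\det(I-iA/\sqrt d)^{-1}=\exp\big(-\|z\|^2/4+O(d^{-1/2})\big).$$
So along any sequence of such tuples, the $\alpha_g(\mu_l)$ converge jointly to independent standard complex normal variables. Probabilities of products of discs therefore converge uniformly over the tuples. The case $\ell=1$ is the first assertion.

For the second, put $s(\mu)=\mathbf 1\{|\alpha_g(\mu)|\le2^{-j}\}-p_j$. Orthogonality of characters gives
$$\Delta_j^4\le\sum_\lambda|\operatorname{avg}_\mu s(\mu)e_\mu(\lambda)|^4=\operatorname*{avg}_{\mu_1+\mu_2=\mu_3+\mu_4}s(\mu_1)s(\mu_2)s(\mu_3)s(\mu_4).$$
In the last average the $\mu_l$ are pairwise independent and uniform. Thus all but an $O(d^{-2})$ fraction of the quadruples satisfy the distinctness condition. For those, the expected product tends to zero uniformly. ∎

### A.3 Proof of Lemma 4.5

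We again use Maurey's method with a change of measure. Let $\mathcal A=\{\pm1,\pm i\}\times\Gamma$ and $m=\lceil\sqrt\eta\,d\rceil$. For a word $\xi=((\omega_l,\mu_l))_{l\le m}\in\mathcal A^m$, put
$$M=\frac{\sqrt{2\eta d}}m\sum_l\omega_l\pi(\mu_l).$$
Let $P$ project onto the right singular vectors of $M$ with singular values above $\eta^{1/8}$. Say that $\xi$ *captures* $B$ if
$$\operatorname{rank}P\le R:=4\eta^{-1/4}+8\eta^{1/4}d\qquad\text{and}\qquad\|B-PBP\|_F^2\le32\eta^{1/8}.$$
We claim that each $B\in\mathcal T(\eta)$ is captured by at least a fraction $(\eta/6)^m/16$ of all words.

Let $S$ be a set associated with $B$, and put $B_S=d^{-1/2}\sum_Sb(\mu)\pi(\mu)$. Using the positive and negative parts of the real and imaginary parts, write
$$b(\mu)\mathbf 1_S(\mu)=\sum_\omega\omega\,z(\omega,\mu),\qquad z\ge0.$$
Then $\sum z^2\le1$ and $\sum z\le\sqrt{2\eta}\,d$. So for a suitable $t\in[0,1]$,
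$$q(\omega,\mu)=\frac{z(\omega,\mu)}{\sqrt{2\eta}\,d}+\frac t{4d^2}$$
is a probability distribution on $\mathcal A$. It satisfies $4d^2\sum q^2\le6/\eta$.

Draw the letters of $\xi$ independently from $q$. The uniform part of $q$ contributes nothing to the mean, so $\mathbb EM=B_S$. The error $N=M-B_S$ satisfies $\mathbb ENN^*\preceq2\sqrt\eta\,I$. It follows that
$$\mathbb E\operatorname{rank}P\le\eta^{-1/4}\,\mathbb E\|M\|_F^2\le R/4.$$
The spectral decomposition of $B$ also gives $\mathbb E\|BN\|_*\le\sqrt2\,\eta^{1/4}$. Substituting $B=M-N+(B-B_S)$ for one factor, we obtain
$$\|B(I-P)\|_F^2=\operatorname{tr}\big(B^2(I-P)\big)\le\eta^{1/8}+\|BN\|_*+\eta.$$
Therefore
$$\mathbb E\|B-PBP\|_F^2\le2\,\mathbb E\|B(I-P)\|_F^2\le8\eta^{1/8}.$$
The likelihood ratio of $q^{\otimes m}$ with respect to the uniform law has expectation at most $(6/\eta)^m$ under $q^{\otimes m}$. Apply Markov's inequality three times. With probability at least $1/4$, the word captures $B$ and has likelihood ratio at most $4(6/\eta)^m$. This proves the claim.

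Now let $\mathcal N\subseteq\mathcal T(\eta)$ be $\delta$-separated, and take $\eta$ so small that $32\eta^{1/8}\le\delta^2/16$. Some word captures at least $|\mathcal N|(\eta/6)^m/16$ of its elements. Their compressions $PBP$ are $\delta/2$-separated, have trace norm at most one, and act on a common space of dimension at most $R$.

Delete from each compression the eigenvalues of modulus at most $\delta^2/64$. This moves it by at most $\delta/8$ in Frobenius norm and leaves rank at most $64/\delta^2$. The resulting matrices are $\delta/4$-separated. Rounding their eigenvalues and eigenvectors to volumetric nets shows that there are at most $e^{C(\delta)R}$ of them. Hence
$$\log|\mathcal N|\le\log16+m\log(6/\eta)+C(\delta)R.$$
The right side is at most $\kappa d$ if $\eta$ is small and $d$ is large. A maximal separated set is the required net. ∎

## Appendix B. Trace Regression Proofs

### B.1 Proof of Theorem 3.2

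Let $Z=\widehat B-B^\star$. Since $-Z\preceq B^\star$, each ordered eigenvalue of $Z_-$ is at most the corresponding eigenvalue of $B^\star$. Thus
$$\|Z\|_*=\operatorname{tr}Z+2\operatorname{tr}Z_-\le|\operatorname{tr}Z|+2\sqrt r\,\|Z\|_F+2t_r(B^\star).$$
If $\|Z\|_*>4t_r(B^\star)$, this gives $Z/\|Z\|_*\in\mathcal C(1/(6\sqrt r))$. Then RSC and (3.2) yield
$$\gamma\|Z\|_*\le\frac1n\sum_{i\in J}|\langle Z,X_i\rangle|\le\frac{2\|\varepsilon\|_1}n.\qquad ∎$$

### B.2 Proof of Theorem 3.5

We write $\rho_B$ as an average of signs. We then use the relative-entropy bound on Rademacher averages, as in Kakade, Sridharan and Tewari (2008). The standard inequalities used here are in Boucheron, Lugosi and Massart (2013).

Let $\ell=\|a\|^2\le2d$. For $\|B\|_*\le1$, let $Q_B$ be the joint law of independent vectors
$$u\sim\mathcal{CN}(0,I/\ell+B_+),\qquad v\sim\mathcal{CN}(0,I/\ell+B_-).$$
For fixed $a$, the variables $|a^*u|^2$ and $|a^*v|^2$ are independent exponentials with means $1+a^*B_\pm a$. Hence
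$$\rho_B(a)=\mathbb E_{Q_B}\,s_{u,v}(a),\qquad s_{u,v}(a)=\operatorname{sign}(|a^*u|^2-|a^*v|^2).$$
Moreover,
$$\mathrm{KL}(Q_B\|Q_0)=\sum_\pm\big(\ell\operatorname{tr}B_\pm-\log\det(I+\ell B_\pm)\big)\le2d.$$

Let $\zeta_i$ be independent Rademacher signs. The variational formula for relative entropy gives, for every such $B$ and every $\theta>0$,
$$\theta\sum_i\zeta_i\rho_B(a_i)\le2d+\log\mathbb E_{Q_0}\exp\Big(\theta\sum_i\zeta_is_{u,v}(a_i)\Big).$$
The right side does not depend on $B$, and its expectation is at most $2d+n\theta^2/2$. With $\theta=2\sqrt{d/n}$,
$$\mathbb E\sup_{\|B\|_*\le1}\sum_i\zeta_i\rho_B(a_i)\le2\sqrt{nd}.$$
Symmetrization and contraction now give
$$\mathbb E\sup_{\|B\|_*\le1}\Big(\mathbb E|\rho_B(a)|-\frac1n\sum_i|\rho_B(a_i)|\Big)\le4\sqrt{d/n}\le\tau/4.$$
Changing one $a_i$ changes the supremum by at most $1/n$. By the bounded differences inequality, the supremum is at most $\tau/2$ with probability at least $1-e^{-n\tau^2/8}$.

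On this event, $n^{-1}\sum_i|\rho_B(a_i)|\ge\tau/2$ for all $B\in\mathcal C(\nu)$. Deleting at most $\tau n/4$ terms lowers this average by at most $\tau/4$. The theorem follows because $|\langle B,X_i\rangle|\ge2|\rho_B(a_i)|$. ∎
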